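# Exactly Efficient Dispatch with Probability $1-O(1/N)$ in Demand Response: An Unmediated Conversation Approach

Claude

*Autonomous unpublished manuscript*

**Abstract—** An aggregator that bills at a fixed tariff and cannot commit to a dispatch rule generally learns only coarse information from one round of consumer reports. This paper shows that three rounds of costless, unverifiable messages can make the dispatch exactly efficient with high probability. We consider $N$ heterogeneous consumers with independent types of any fixed dimension, whose densities are bounded above and below on a polytope. Utilities are affine in the type and strongly concave in consumption. Each consumer has price impact $O(1/N)$, and its demand at prices near the tariff distinguishes its types. For large $N$, we prove that some uniform linear tariff supports a perfect Bayesian equilibrium in which, with probability $1-O(1/N)$, the aggregator learns every type exactly and implements the first-best dispatch. The expected total welfare loss is bounded independently of $N$. No mediator, channel noise, or side payment is used. A scalar quadratic example shows that neither rate can be improved by any communication protocol that precedes dispatch, even with a mediator and personalized linear tariffs. For the same priors, the construction also applies to the single-sender multidimensional Crawford–Sobel game with a small smooth bias $\beta$, where it gives exact revelation with probability $1-O(\|\beta\|_{C^2})$.

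## Nomenclature

*Sets and Indices*

- $\mathcal V,\ N$: consumers and their number.
- $\Omega\subset\mathbb R^d,\ \mathcal X_n\subset\mathbb R^M$: type polytope; feasible consumption profiles.
- $b\in\{0,\dots,G\}$: stopping scenario.

*Parameters*

- $\psi_n,\ B$: prior density; regularity constant.
- $q$: probability that a given conversation is stopped early.
- $k,\ h,\ K$: shortlist length; spacing of its entries; number of labels.

*Variables and Functions*

- $p,\ \lambda$: tariff; shadow price.
- $D_n,\ x_n^*$: price-taking demand; efficient dispatch.
- $\ell_z,\ s_z$: actual and idealized payoff from inducing the posterior mean $z$.
- $\theta_i,\ w_i,\ \pi_i$: shortlist entry, its weight, and its label distribution.

## I. Introduction

Efficient demand response (DR) depends on information that only consumers have. A household with a battery or an electric vehicle has a valuation for each time slot, and it also knows how costly it is to depart from its preferred schedule. Mechanisms of the Vickrey–Clarke–Groves type elicit such information through individually computed payments and a binding allocation rule [2]. It is natural to ask how much can be achieved with only a posted tariff and nonbinding messages.

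Munif *et al.* [1], building on [3], study this question as a cheap-talk game [4]. Their model has one slot, scalar types, quadratic payoffs, and one report per consumer. When the set of dispatched consumers is fixed, they show that the game decouples and that one tariff, the expected efficient marginal cost, minimizes every consumer's mean-squared bias. Their equilibria are interval partitions. They guarantee at least the welfare of no communication and observe much higher welfare numerically. They leave open multidimensional types, intertemporal coupling, network constraints, and general utilities.

The main obstacle is the dimension of the type. For scalar types, a small bias permits fine partitions [5], [6], but the arguments use the order of the real line. In higher dimensions, equilibria face geometric restrictions [7], [8]. The known highly informative constructions rely on several senders observing the same state [9] or on symmetry of the prior [8], [10]. Neither feature is available when heterogeneous households each know only their own needs.

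Additional rounds are known to enlarge the equilibrium set [11]. For scalar types, Krishna and Morgan [12] improve on one-shot talk by letting a jointly controlled lottery decide whether the conversation continues. Goltsman *et al.* [13] compare such conversations with mediation, and Alonso and Rantakari [14] identify quadratic games in which one round already attains the best mediated payoff. Golosov *et al.* [15] obtain full revelation of a scalar state by first pooling distant types into finite separable groups. Their incentives come from a sequence of payoff-relevant decisions.

We borrow random termination from [12] and separable groups from [15]. In our setting there is only one decision, the types are vectors, and the consumers are coupled through the dispatch. The contributions are as follows.

1) *Exact Efficiency with High Probability.* Under the regularity, price-impact, and responsiveness assumptions (A1)–(A4) below, and for large $N$, a uniform tariff supports an equilibrium whose dispatch is first best with probability $1-O(1/N)$. The model allows vector types, nonquadratic payoffs, intertemporal constraints, and a varying active set (Theorem 1).

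2) *Revelation by a Single Multidimensional Sender.* For every density bounded above and below on a polytope, and every sufficiently small $C^2$ bias, unmediated conversation in the quadratic game reveals the state exactly, except with probability proportional to the bias (Theorem 2). To our knowledge, no earlier result gives nearly full revelation by one unmediated sender for general multidimensional priors of this kind.

3) *Optimality of the Rates.* In an instance of the model of [1], every equilibrium of every pre-dispatch protocol is inefficient with probability at least $1/(1000N)$, whatever linear tariffs are posted. With a single round of reports, it is inefficient with probability one (Theorem 3).

Section II presents the model. Section III states the main theorem and reduces the coupled game to single-consumer problems, which Section IV solves. Section V gives the lower bound, and Section VI concludes. Complete proofs are in the appendices.

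**Notation.** Bold symbols are profiles over consumers, and $|\cdot|$ is the Euclidean or operator norm. For $f\in C^2(\Omega)$, let $\|f\|=\max_\Omega(|f|+|\nabla f|+|\nabla^2f|)$. The space of affine functions on $\mathbb R^d$ is $\mathbb A$, and $J_\theta f\in\mathbb A$ is the tangent function of $f$ at $\theta$. For a constant $c_J$ depending only on $\Omega$,

$$\|J_\theta f\|\le c_J\|f\|,\qquad |f(\omega)-J_\theta f(\omega)|\le\|f\|\,|\omega-\theta|^2. \tag{1}$$

## II. Strategic Communication Model

### A. System Model

Let $\mathcal V=\{1,\dots,N\}$. Consumer $n$ has a private type $\omega_n$ in a compact convex polytope $\Omega\subset\mathbb R^d$ with nonempty interior. Consumer-specific boxes can be rescaled to a common cube. The consumer receives a profile $x_n$ from a nonempty compact convex set $\mathcal X_n\subset\mathbb R^M$, whose coordinates may index slots and network nodes.

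*a) Consumers.* The benefit and the net payoff at tariff $p\in\mathbb R^M$ are

$$u_n(\omega,x)=\omega^\top v_n(x)+v_{n,0}(x),\qquad u_{\mathrm S,n}(\omega,x)=u_n(\omega,x)-p^\top x.$$

The price-taking demand at price $y$ is

$$D_n(\omega,y)=\arg\max_{x\in\mathcal X_n}\{u_n(\omega,x)-y^\top x\}.$$

*b) Aggregator.* The Aggregator maximizes social welfare

$$u_{\mathrm R}(\boldsymbol\omega,\boldsymbol x)=\sum_n u_n(\omega_n,x_n)-C\Big(\sum_n x_n\Big),$$

where $C:\mathbb R^M\to\mathbb R\cup\{+\infty\}$ is closed, proper, and convex.

### B. Modeling Assumptions and Scope

The following conditions hold for a constant $B\ge1$.

**(A1) Priors.** Types are independent across consumers, with densities $1/B\le\psi_n\le B$ on $\Omega$. The coordinates of one type may be dependent.

**(A2) Utilities.** We have $|x|\le B$ on $\mathcal X_n$. The map $(v_n,v_{n,0})$ is bounded by $B$ and $B$-Lipschitz. Each $u_n(\omega,\cdot)$ is $(1/B)$-strongly concave.

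**(A3) Small price impact.** There is a shadow-price map $\lambda:\Omega^N\to\mathbb R^M$ with $|\lambda|\le B$ and

$$\lambda(\boldsymbol z)\in\partial C\Big(\sum_nD_n(z_n,\lambda(\boldsymbol z))\Big),\qquad |\lambda(\boldsymbol z)-\lambda(\boldsymbol z')|\le\frac BN\sum_n|z_n-z_n'|.$$

Welfare is affine in the types and strictly concave in the dispatch. At posterior means $\boldsymbol z$, the Aggregator's unique best response is therefore

$$x_n^*(\boldsymbol z)=D_n(z_n,\lambda(\boldsymbol z)). \tag{2}$$

The first-best dispatch is $\boldsymbol x^*(\boldsymbol\omega)$, and its welfare is denoted by $u_{\mathrm R}^{\mathrm{FC}}$. Following [1], let $p^*=\mathbb E[\lambda(\boldsymbol\omega)]$.

**(A4) Responsiveness.** For all $n$, all $\omega,\omega'\in\Omega$, and all $y$ with $|y-p^*|\le1/B$,

$$|D_n(\omega,y)-D_n(\omega',y)|\ge|\omega-\omega'|/B.$$

After enlarging $B$, (A3) holds if $\nabla C$ is $O(1/N)$-Lipschitz and $\nabla C(0)$ is bounded. This is the case in which supply scales with the population. It also holds under hard network constraints, provided that bounded shadow prices exist and aggregate demand is strongly decreasing over them with modulus of order $N$. Appendix A verifies both statements.

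Assumption (A4) says that different types want different profiles at the tariff. Three examples indicate its scope.

1. *Coupled slots.* If $u_n=\omega^\top x-\frac12x^\top A_nx$ and demand near $p^*$ is interior, then $D_n=A_n^{-1}(\omega-y)$.
2. *Private flexibility.* If $u_n=\omega_1(x_1+x_2)-\frac{\omega_2}{2}(x_1^2+x_2^2)$ with $\omega_2>0$, interior demand identifies both valuation and curvature whenever the two slot prices differ.
3. *Varying participation.* A scalar type is identified by one slot in which demand is interior and responds to it. Constraints may bind in all other slots.

The assumption fails if two distinct types demand the same entire profile.

### C. Game Timeline and Equilibrium Concept

1. The Aggregator posts $p$, and the types are drawn.
2. Each consumer privately sends a first message. Consumer $n$ and the Aggregator then privately and simultaneously exchange numbers in $[0,1)$. Their sum modulo one is $\zeta_n$.
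3. Each consumer privately sends a second message. The Aggregator and Consumer 1 then simultaneously broadcast numbers in $[0,1)$. Their sum modulo one is $\zeta_0$.
4. Each consumer privately sends a third message.
5. The Aggregator chooses $\boldsymbol x\in\prod_n\mathcal X_n$.

Messages belong to an uncountable standard Borel space. Neither messages nor numbers enter payoffs.

The exchanges of numbers are jointly controlled lotteries [11]. If either party chooses uniformly, the sum is uniform whatever the other does. No trusted source of randomness is needed.

**Definition 1 (Perfect Bayesian Equilibrium).** A PBE consists of measurable behavior strategies and beliefs such that every player, of every type, acts optimally at every information set. Along equilibrium play, beliefs are regular conditional distributions induced by the strategies.

## III. Exact Efficiency and Approximate Decoupling

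### A. Main Result

**Theorem 1 (Exact Efficiency with High Probability).** There is a constant $\Lambda=\Lambda(\Omega,B)$ with the following property. Every economy with $N\ge\Lambda$ that satisfies (A1)–(A4) has a uniform tariff $p$, with $|p-p^*|\le\Lambda/N$, and a PBE such that:

(i) on an event that is independent of the types and has probability at least $1-\Lambda/N$, the Aggregator learns $\boldsymbol\omega$ and dispatches $\boldsymbol x^*(\boldsymbol\omega)$;

(ii) $\mathbb E[u_{\mathrm R}^{\mathrm{FC}}]-\mathbb E[u_{\mathrm R}]\le\Lambda$;

(iii) each first message narrows the consumer's type to at most $\Lambda$ candidates, and each later message takes at most $\Lambda$ values.

If $\lambda$ is affine, as in the fixed-active-set regime of [1], then $p=p^*$.

*Proof:* See Appendix F.

The difficulty is that a small bias does not make truthful reporting optimal. On a continuum of types, any first-order gain from misreporting is a profitable deviation.

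Our construction cancels this gain exactly. A consumer first sends a finite list containing its type. The list is then split at random into groups, and the consumer names its group. With probability $q=O(1/N)$ the conversation ends there. Otherwise the consumer names its entry. We choose the lists and the grouping probabilities so that the rare coarse outcome offsets the bias in every direction and at every type.

### B. Stopping Scenarios and the Tariff

Split $\mathcal V$ into $G\le N$ blocks $\mathcal V_1,\dots,\mathcal V_G$ of size at most $2N/G$. Let $b(n)$ be the block of Consumer $n$, and fix $0<q\le1/(2G)$. The number $\zeta_0$ selects a scenario:

- scenario $0$, with probability $\varpi_0=1-Gq$, stops nobody;
- scenario $b\ge1$, with probability $\varpi_b=q$, stops the consumers in $\mathcal V_b$.

Suppose that the posterior mean of a stopped Consumer $n$ has law $\nu_n$. Let $\boldsymbol Z^b$ have independent coordinates, with law $\nu_n$ for consumers stopped in scenario $b$ and density $\psi_n$ for the others. Define

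$$p=\sum_b\varpi_b\,\mathbb E[\lambda(\boldsymbol Z^b)],\qquad \ell^b_{n,z}(\omega)=\mathbb E\big[u_{\mathrm S,n}(\omega,x_n^*(z,\boldsymbol Z^b_{-n}))\big]. \tag{3}$$

Thus $\ell^b_{n,z}(\omega)$ is the payoff of type $\omega$ from inducing posterior mean $z$ in scenario $b$. Conditional on being stopped or not, the payoffs are

$$\ell_n^{\mathrm{stop}}=\ell_n^{b(n)},\qquad \ell_n^{\mathrm{go}}=\frac1{1-q}\sum_{b\ne b(n)}\varpi_b\,\ell_n^b. \tag{4}$$

### C. Approximate Decoupling

A *payoff family* is a continuous map $z\mapsto\ell_z$ from $\Omega$ to $C^2(\Omega)$, with norm $\|\ell\|=\max_z\|\ell_z\|$. The following is a quantitative form of a proper scoring rule for a mean [16].

**Definition 2 (Proper Score).** For $m>0$, a payoff family $s$ is an *$m$-proper score* if every $s_z$ is affine and

$$s_\omega(\omega)-s_z(\omega)\ge m|\omega-z|^2\qquad\text{for all }\omega,z\in\Omega.$$

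Its value function is $V(\omega)=s_\omega(\omega)$.

Let $s^*_{n,z}(\omega)=u_n(\omega,D_n(z,p^*))-p^{*\top}D_n(z,p^*)$ be the payoff family of a price taker.

**Proposition 1 (Approximate Decoupling).** Assume (A1)–(A4), and set $m=1/(8B^3)$. There is $c=c(\Omega,B)$ such that the following holds for $N\ge c$ and all laws $\nu_1,\dots,\nu_N$ on $\Omega$. We have $|p-p^*|\le cq$, and each consumer has an $m$-proper score $s_n$ with

$$\|\ell_n^{\mathrm{go}}-s_n\|\le c\Big(\frac1N+\frac qG\Big), \tag{5}$$

$$\|s_n-s_n^*\|+\max_b\|\ell_n^b-s_n^*\|\le c\Big(\frac1{\sqrt N}+\frac1G\Big). \tag{6}$$

The objects $p$, $\ell_n^b$, and $s_n$ are continuous in $(\nu_1,\dots,\nu_N)$ under weak convergence. The score $s_n^*$ is $m$-proper, bounded by $c$, and $c$-Lipschitz in $z$.

*Proof sketch:* One report moves the price by $O(1/N)$. Price fluctuations are larger, but the tariff in (3) removes their first-order effect. See Appendix A.

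## IV. Analysis of the Single-Consumer Conversation

We now fix one consumer and omit its index where possible.

### A. Shortlists

Fix integers $k,K$ and a spacing $h>0$. A *shortlist* is a tuple $g=(\theta_i,w_i,\pi_i)_{i=1}^k$ in which:

- the entries $\theta_i\in\Omega$ are at pairwise distance at least $h$;
- the weights $w_i$ lie in $[1/2,3/2]$;
- each $\pi_i$ is a probability vector on $\{1,\dots,K\}$.

Shortlists form a compact set $\mathbb L$.

After receiving $g$, the Aggregator assigns probability proportional to $w_i$ to entry $i$. A fixed measurable rule turns $\zeta_n$ into independent labels $a_i\sim\pi_i$. Entries with the same label form a group. The posterior mean of the group containing entry $i$ is

$$\hat z_i(a)=\frac{\sum_{l:\,a_l=a_i}w_l\theta_l}{\sum_{l:\,a_l=a_i}w_l}.$$

A consumer that sends $g$ and then behaves as entry $i$ obtains, as a function of its true type,

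$$L_i=(1-q)\,\ell^{\mathrm{go}}_{\theta_i}+q\,\mathbb E_a\big[\ell^{\mathrm{stop}}_{\hat z_i(a)}\big]. \tag{7}$$

**Definition 3 (Exact Shortlist).** A shortlist is *exact* for $U:\Omega\to\mathbb R$ if, for every $i$, we have $L_i\le U$ on $\Omega$ and $L_i(\theta_i)=U(\theta_i)$.

A consumer might also send a list that omits its type and decide whom to imitate after seeing the lotteries. The spacing of the entries makes this unprofitable.

**Lemma 1 (No Adaptive Deviation).** Let $s$ be an $m$-proper score with value function $V$, and let $\Delta=mh^2/64$. Suppose that

$$\max_{b\ne b(n)}\|\ell^b-s\|\le\Delta,\qquad q(\|\ell^{\mathrm{stop}}\|+\|s\|)\le\Delta,\qquad \sup_\Omega|U-V|\le\Delta. \tag{8}$$

After sending a shortlist that is exact for $U$, any type $\omega$ obtains at most $U(\omega)$. Type $\theta_i$ obtains $U(\theta_i)$ by naming its own group and entry, and these choices are optimal after every outcome of the lotteries.

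*Proof:* See Appendix B.

It remains to express the prior as a mixture of shortlists that are all exact for the same $U$.

### B. A Reference Quantizer and Its Deformations

Let $\mathcal F$ be the set of probability densities on $\Omega$ with values in $[1/B,B]$. It is compact in the weak topology of $L^2(\Omega)$. Fix a reference pair consisting of an $m$-proper score $s^\circ$ and a density $\psi^\circ\in\mathcal F$.

The label distributions will be close to those of an optimal quantizer for a noisy channel, as in [17]. Noise of this form is also used in cheap talk in [18]. Here it is only a tool in the proof: all messages in the game arrive unaltered.

**Lemma 2 (Reference Quantizer).** There exist $K$, $\eta\in(0,1)$, points $z_1,\dots,z_K\in\Omega$, a continuous function $U^\circ$, and measurable probability vectors $\pi^\circ(\omega)$ with entries at least $\eta/K$, such that:

(i) the function $H(\omega)=\big(\pi_j^\circ(\omega)(\omega-z_j)\big)_{j=1}^K\in\mathbb R^{Kd}$ satisfies $\int H\psi^\circ=0$;

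(ii) for each $\theta\in\Omega$, the affine function $Q_\theta=\sum_j\pi_j^\circ(\theta)s^\circ_{z_j}$ is at most $U^\circ$ on $\Omega$, with equality at $\theta$;

(iii) the $z_j$ affinely span $\mathbb R^d$, and the $s^\circ_{z_j}$ affinely span $\mathbb A$;

(iv) $\Sigma=\int HH^\top\psi^\circ$ is positive definite.

*Proof:* See Appendix C.

Let $\mathbb R_0^K$ be the space of vectors whose entries sum to zero. By (iii), there is a linear map $R:\mathbb A\to\mathbb R^K_0$ such that

$$\sum_j(Re)_j\,s^\circ_{z_j}=e\qquad\text{for all }e\in\mathbb A. \tag{9}$$

A small change in label probabilities can therefore produce any small affine change in payoff. Such changes also move the group means. The next lemma shows that we can move the means back while preserving incentives. This is where the polytope assumption is used.

**Lemma 3 (Incentive-Preserving Deformations).** There is a linear map $\xi\mapsto(\delta^\xi,f^\xi)$ on $\mathbb R^{Kd}$, with $\delta^\xi:\Omega\to\mathbb R_0^K$ continuous and $f^\xi$ smooth, such that for all $\theta$ and $j$,

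$$\sum_l\delta_l^\xi(\theta)s^\circ_{z_l}=J_\theta f^\xi,\qquad \int\delta_j^\xi(\omega)(\omega-z_j)\psi^\circ(\omega)\,d\omega=\xi_j. \tag{10}$$

*Proof:* See Appendix D.

### C. Construction of Exact Shortlists

For a finite nonnegative measure $\Gamma$ on $\mathbb L$, define its *type marginal* by

$$\mathsf m(\Gamma)(E)=\int\frac1k\sum_iw_i\mathbf 1\{\theta_i\in E\}\,\Gamma(dg).$$

For $\psi\in\mathcal F$ and $r>0$, let $\mathcal R(\psi)=\{\rho\in L^2(\Omega):|\rho-\psi|\le r\psi\text{ a.e.}\}$.

**Proposition 2 (Exact Shortlists).** For each reference pair $(s^\circ,\psi^\circ)$, there are constants $r\in(0,1/4)$, $\varepsilon>0$, $k$, and $h$, and a weakly open neighborhood $\mathcal O\subset\mathcal F$ of $\psi^\circ$, with the following properties for every $\psi\in\mathcal O$.

There is a weakly continuous map $\rho\mapsto\xi(\rho)$ on $\mathcal R(\psi)$ with $\|f^{\xi(\rho)}\|\le m/2$. Suppose that $0<q\le1/2$, that $s$ is an $m$-proper score with value function $V$, and that

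$$\|\ell^{\mathrm{go}}-s\|\le\varepsilon q,\qquad \|\ell^{\mathrm{stop}}-s^\circ\|\le\varepsilon. \tag{11}$$

Then, for every $\rho\in\mathcal R(\psi)$, there is a measure $\Gamma$ carried by shortlists that are exact for

$$U=(1-q)V+q\big(U^\circ+f^{\xi(\rho)}\big), \tag{12}$$

and whose type marginal has a density $\sigma$ with $|\sigma-\rho|\le r\psi$.

*Proof sketch:* Draw the entries independently from the normalization of $\rho$. For most draws, small changes of the weights center the groups at the points $z_j$. The bias and the sampling fluctuations then leave a small payoff error at each entry. Brouwer's theorem and (9) remove the value and the gradient of all these errors simultaneously. See Appendix E.

Proposition 2 matches the prior only approximately. Appendix F uses one further fixed point to match every prior exactly, and at the same time to make the tariff and the laws $\nu_n$ consistent with the strategies.

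### D. The Canonical Single-Sender Game

The same construction applies outside DR. Consider one Sender and one Receiver who follow the conversation of Section II-C. The Receiver chooses $x\in\mathbb R^d$, and the payoffs are

$$u_{\mathrm R}=-|x-\omega|^2,\qquad u_{\mathrm S}=-|x-\omega-\beta(\omega)|^2.$$

**Theorem 2 (Exact Revelation under Small Bias).** There is $\Lambda=\Lambda(\Omega,B)$ such that the following holds for every prior $\psi\in\mathcal F$ and every $\beta\in C^2(\Omega;\mathbb R^d)$ with $\|\beta\|\le1/\Lambda$. The game has a PBE in which the Receiver learns $\omega$ exactly with probability at least $1-\Lambda\|\beta\|$.

*Proof:* See Appendix F.

## V. Performance Analysis

To assess the rates in Theorem 1, consider the scalar economy

$$\omega_n\sim\mathcal U[5,7],\qquad u_n=\omega x-\tfrac12x^2,\qquad \mathcal X_n=[0,5],\qquad C(X)=\frac{X^2}{2N}. \tag{13}$$

Here $\lambda(\boldsymbol z)=\frac1{2N}\sum_nz_n$, $p^*=3$, and the dispatch is always interior. This is a full-participation instance of [1]. It satisfies (A1)–(A4) with a constant $B$ that does not depend on $N$.

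**Theorem 3 (Optimality of the Rates).** In economy (13), fix arbitrary linear tariffs $p_1,\dots,p_N$ before types are drawn. Allow any costless communication protocol, with or without an initially uninformed mediator, after which the Aggregator chooses the dispatch without commitment. In every PBE,

$$\mathbb P\big(\boldsymbol x\ne\boldsymbol x^*(\boldsymbol\omega)\big)\ge\frac1{1000N},\qquad \mathbb E[u_{\mathrm R}^{\mathrm{FC}}]-\mathbb E[u_{\mathrm R}]\ge\frac1{1000}.$$

If the protocol is one round of simultaneous direct reports, then $\boldsymbol x\ne\boldsymbol x^*(\boldsymbol\omega)$ almost surely.

*Proof:* See Appendix G, which adapts the envelope method of [13] to many senders.

In this economy, passing from one round to three raises the attainable probability of efficiency from zero to $1-\Theta(1/N)$. Further rounds, mediation, and personalized tariffs cannot improve that order. We do not claim that conversation lowers the *expected* loss relative to the best one-shot equilibrium of a scalar model; compare [14].

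**Remark 1 (Constants and Equilibrium Selection).** Theorems 1 and 2 are existence results. Their constants come from compactness, depend on the type dimension, and may be large. The uninformative equilibrium still exists. Early stopping is self-enforcing because a stopped consumer's last message is uninformative and ignored, but we do not claim that it survives joint renegotiation.

## VI. Conclusion

When types are independent and regular, price impact is small, and demand distinguishes types, one posted tariff and three rounds of nonbinding messages support the first-best dispatch with probability $1-O(1/N)$. This holds for types of any fixed dimension and for nonquadratic, constrained, multi-slot consumption. The rate cannot be improved over this class of economies by any communication that precedes dispatch. Effective constants, correlated types, and economies that violate responsiveness remain outside the present results.

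## Appendix A: Price Impact and Proof of Proposition 1

Let $x=D_n(\omega,y)$ and $x'=D_n(\omega',y')$. Adding the two strong-concavity inequalities gives

$$\tfrac1B|x-x'|^2\le(\omega-\omega')^\top\big(v_n(x)-v_n(x')\big)-(y-y')^\top(x-x').$$

Thus demand is monotone decreasing in price, and

$$|D_n(\omega,y)-D_n(\omega',y')|\le B^2|\omega-\omega'|+B|y-y'|. \tag{14}$$

*1) Sufficient conditions for (A3).* Write $D(\boldsymbol z,y)=\sum_nD_n(z_n,y)$, and let $y,y'$ be shadow prices at $\boldsymbol z,\boldsymbol z'$. The two quantities

$$(y-y')^\top\big(D(\boldsymbol z,y)-D(\boldsymbol z',y')\big),\qquad -(y-y')^\top\big(D(\boldsymbol z,y)-D(\boldsymbol z,y')\big)$$

are nonnegative, by monotonicity of $\partial C$ and of demand. By (14), their sum is at most $B^2|y-y'|\sum_n|z_n-z_n'|$.

If $\nabla C$ is $(L/N)$-Lipschitz, cocoercivity makes the first quantity at least $(N/L)|y-y'|^2$. If aggregate demand is strongly decreasing with modulus $N/L$, the same bound holds for the second. In either case,

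$$|y-y'|\le\frac{LB^2}{N}\sum_n|z_n-z_n'|.$$

In the first case, the gradient of $C$ at the optimal load is a shadow price, and its norm is at most $|\nabla C(0)|+LB$.

*2) Price estimates.* For the rest of this appendix, implied constants depend only on $\Omega$ and $B$. Put $Y^b=\lambda(\boldsymbol Z^b)$ and $p^b=\mathbb E Y^b$, so that $p^0=p^*$.

Changing one coordinate of $\boldsymbol Z^b$ moves $Y^b$ by $O(1/N)$. The Efron–Stein inequality [19], summed over the coordinates of $Y^b$, gives

$$\mathbb E|Y^b-p^b|^2=O(1/N).$$

Coupling $\boldsymbol Z^b$ and $\boldsymbol Z^0$ to agree outside $\mathcal V_b$ gives $|p^b-p^*|=O(1/G)$. Hence $|p-p^*|=O(q)$. Since $q\le1/G$, it follows that

$$\sum_b\varpi_b\,\mathbb E|Y^b-p|^2=O\Big(\frac1N+\frac qG\Big). \tag{15}$$

By the definition of $p$,

$$\sum_{b\ne b(n)}\varpi_b(p^b-p)=-q\,(p^{b(n)}-p)=O(q/G). \tag{16}$$

*3) The score.* Define

$$t^y_z(\omega)=u_n(\omega,D_n(z,y))-y^\top D_n(z,y),\qquad s_n=\frac1{1-q}\sum_{b\ne b(n)}\varpi_b\,\mathbb E\big[t^{Y^b}\big].$$

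Strong concavity gives

$$t^y_\omega(\omega)-t^y_z(\omega)\ge\frac1{2B}|D_n(\omega,y)-D_n(z,y)|^2.$$

The right side is always nonnegative. By (A4), it is at least $|\omega-z|^2/(2B^3)$ when $|y-p^*|\le1/B$. For large $N$, Chebyshev's inequality shows that $Y^0$ lies in this ball with probability at least $1/2$. Also $\varpi_0\ge1/2$. Therefore $s_n$ is $m$-proper, as is $s_n^*=t^{p^*}$.

*4) The errors.* By (A3), $|\lambda(z,\boldsymbol Z^b_{-n})-Y^b|=O(1/N)$. Using (14) twice, we obtain in the norm $\|\cdot\|$, uniformly in $z$,

$$\begin{aligned}\ell^b_{n,z}&=\mathbb E\,t_z^{Y^b}+\mathbb E\big[(Y^b-p)^\top D_n(z,Y^b)\big]+O(1/N)\\&=\mathbb E\,t_z^{Y^b}+(p^b-p)^\top D_n(z,p)+O\big(1/N+\mathbb E|Y^b-p|^2\big).\end{aligned}$$

Averaging over $b\ne b(n)$ and applying (15)–(16) proves (5).

By (14), $t^y_z$ is bounded and Lipschitz in $(z,y)$ for $|y|\le B$. This gives the stated bounds on $s_n^*$. Together with $\mathbb E|Y^b-p^*|=O(N^{-1/2}+1/G)$ and the last display, it also gives (6).

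Finally, all the objects are integrals of jointly continuous functions on compact sets against product measures. They are therefore continuous in the laws $\nu_j$, uniformly in $z$. ∎

## Appendix B: Proof of Lemma 1

Fix the true type $\omega$ and the realized labels. Naming a group $S$ with mean $\hat z$, and then choosing optimally among its entries, yields

$$q\,\ell^{\mathrm{stop}}_{\hat z}(\omega)+\sum_{b\ne b(n)}\varpi_b\max_{i\in S}\ell^b_{\theta_i}(\omega).$$

By (8), this is within $2\Delta$ of $\max_{i\in S}s_{\theta_i}(\omega)$.

*Case 1: $s_{\theta_i}(\omega)\le V(\omega)-8\Delta$ for all $i$.* Every group then yields at most $V(\omega)-6\Delta<U(\omega)$.

*Case 2: $s_{\theta_i}(\omega)>V(\omega)-8\Delta$ for some $i$.* Properness gives $|\omega-\theta_i|<h/2$. Every other entry is therefore at distance more than $h/2$ from $\omega$, so $s_{\theta_l}(\omega)\le V(\omega)-16\Delta$ for $l\ne i$.

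Entry $i$ thus leads by more than $8\Delta$. Its group is strictly optimal for all labels, and within that group entry $i$ is strictly optimal in every scenario $b\ne b(n)$. The optimal expected payoff is $L_i(\omega)\le U(\omega)$.

Type $\omega=\theta_i$ falls under Case 2, and exactness gives $L_i(\theta_i)=U(\theta_i)$. ∎

## Appendix C: Proof of Lemma 2

Write $s=s^\circ$, let $V$ be its value function, and take expectations under $\psi^\circ$.

*1) The family $\{s_z:z\in\Omega\}$ affinely spans $\mathbb A$.* Otherwise some nonzero linear functional on $\mathbb A$ is constant on this family. Up to scale, such a functional is either evaluation at a point $y\in\mathbb R^d$ or differentiation in a direction $y\ne0$.

For $z\ne z'$, the affine function $s_{z'}-s_z$ is negative at $z$ and positive at $z'$. In the first case, take an interior point $z\ne y$ and a nearby $z'$ on the segment from $z$ to $y$. Then $(s_{z'}-s_z)(y)>0$. In the second case, take $z$ interior and $z'=z+ty$ for small $t>0$. Then $s_{z'}-s_z$ has positive slope along $y$. Both cases contradict constancy.

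*2) Choice of the quantizer.* Let

$$\Phi_K=\max_{z_1,\dots,z_K\in\Omega}\mathbb E\max_js_{z_j}(\omega).$$

Uniform continuity gives $\Phi_K\to\mathbb EV$. Moreover $\Phi_K>\Phi_{K-1}$, because adding a new point $z$ strictly raises the maximum in a neighborhood of $z$.

For each $K\ge2$, choose $\eta\in(0,1)$ with $4\eta\|s\|<\Phi_K-\Phi_{K-1}$. Choose $z_1,\dots,z_K$ to maximize the expectation of

$$U^\circ(\omega)=(1-\eta)\max_js_{z_j}(\omega)+\frac\eta K\sum_js_{z_j}(\omega).$$

This function differs from $\max_js_{z_j}$ by at most $2\eta\|s\|$. Hence the maximizer satisfies

$$\mathbb E\max_js_{z_j}(\omega)>\Phi_{K-1}. \tag{17}$$

Let $\Omega_j$ be the set on which $j$ is the least maximizing index. By (17), every $\Omega_j$ has positive measure. Set $\pi_j^\circ=(1-\eta)\mathbf 1_{\Omega_j}+\eta/K$. Property (ii) is immediate.

*3) Property (i).* Keep $\pi^\circ$ fixed. For any points $z_j'$, the sum $\sum_j\mathbb E[\pi_j^\circ(\omega)s_{z_j'}(\omega)]$ is at most the objective of Step 2 at those points, with equality at $z'=z$. Thus $z_j$ maximizes

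$$z\mapsto\mathbb E[\pi_j^\circ(\omega)s_z(\omega)]=\mathbb E[\pi_j^\circ]\;s_z\!\left(\frac{\mathbb E[\pi_j^\circ\omega]}{\mathbb E[\pi_j^\circ]}\right).$$

Properness forces $z_j=\mathbb E[\pi_j^\circ\omega]/\mathbb E[\pi_j^\circ]$.

*4) Property (iii).* By (17),

$$m\,\mathbb E\min_j|\omega-z_j|^2\le\mathbb EV-\Phi_{K-1}\longrightarrow0.$$

The prior has full support, so every point of $\Omega$ is approached by quantizer points as $K\to\infty$. Affine independence of a finite set is an open condition. Step 1 and continuity of $s$ therefore give (iii) for large $K$. Fix such a $K$.

*5) Property (iv).* Suppose that $\sum_j\pi_j^\circ\chi_j=0$ almost everywhere, where $\chi_j(\omega)=\gamma_j^\top(\omega-z_j)$ and $\gamma_j\in\mathbb R^d$. On $\Omega_l$ this reads

$$(1-\eta)\chi_l=-\frac\eta K\sum_j\chi_j.$$

Both sides are affine and $\Omega_l$ has positive measure, so the identity holds everywhere. Hence all the $\chi_l$ coincide. Their common value vanishes at every $z_l$, and so is zero by (iii). Thus all $\gamma_j$ vanish. ∎

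## Appendix D: Proof of Lemma 3

Consider the vector space of pairs $(\delta,f)$, with $\delta:\Omega\to\mathbb R_0^K$ continuous and $f\in C^\infty(\mathbb R^d)$, that satisfy $\sum_j\delta_j(\theta)s^\circ_{z_j}=J_\theta f$ on $\Omega$. It suffices to show that the linear map

$$(\delta,f)\mapsto\big(\mathbb E[\delta_j(\omega)(\omega-z_j)]\big)_j$$

is onto $\mathbb R^{Kd}$, where expectations are under $\psi^\circ$. A linear right inverse then gives (10).

Suppose that $(\gamma_j)_j$ annihilates the range. Put $\chi_j(\omega)=\gamma_j^\top(\omega-z_j)$. Then $\mathbb E[\chi^\top\delta]=0$ for every admissible pair.

*1) Two families of tests.* Let $\mathcal N=\{\nu\in\mathbb R_0^K:\sum_j\nu_js^\circ_{z_j}=0\}$. Take $f=0$ and $\delta=\varphi\nu$, with $\varphi$ a continuous scalar function and $\nu\in\mathcal N$. This shows that $\chi(\omega)\perp\mathcal N$ for every $\omega\in\Omega$.

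Next write $\tilde\omega=(\omega,1)$ and identify an affine function with its coefficient vector in $\mathbb R^{d+1}$. Then

$$J_\omega f=\big(\nabla f(\omega),\ f(\omega)-\omega^\top\nabla f(\omega)\big).$$

Since $\chi$ is affine, $R^\top\chi(\omega)=A\tilde\omega$ for a square matrix $A$. Taking $\delta(\omega)=RJ_\omega f$ gives

$$\mathbb E\big[(J_\omega f)^\top A\tilde\omega\big]=0\qquad\text{for every smooth }f. \tag{18}$$

*2) Every vertex gives an eigenvector of $A$.* Write $A\tilde\omega=(\alpha(\omega),\alpha_0(\omega))$. Equation (18) becomes

$$\mathbb E\big[\nabla f^\top(\alpha-\alpha_0\omega)+f\alpha_0\big]=0.$$

Let $v$ be a vertex of $\Omega$, and choose $y$ so that $v$ is the unique maximizer of $y^\top\omega$ on $\Omega$. Insert $f(\omega)=e^{ty^\top\omega}$ and divide by $t\,\mathbb Ef$. As $t\to\infty$, the probability measure with density proportional to $f\psi^\circ$ concentrates at $v$. We obtain

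$$y^\top\big(\alpha(v)-\alpha_0(v)v\big)=0.$$

Because $\Omega$ is a polytope, the admissible $y$ form a nonempty open set. Hence $A\tilde v=\alpha_0(v)\tilde v$. The vectors $\tilde v$ span $\mathbb R^{d+1}$, so $A$ is diagonalizable over $\mathbb R$.

*3) Every eigenvalue is zero.* Let $l^\top A=\kappa l^\top$ with $l\ne0$ real. Put $\varrho=l^\top\tilde\omega$ and $f=(\varrho^2+t^2)^{1/2}$, where $t>0$. Direct calculation gives

$$(J_\omega f)^\top A\tilde\omega=\frac{\kappa\varrho^2+t^2\alpha_0(\omega)}{(\varrho^2+t^2)^{1/2}}.$$

Letting $t\downarrow0$ in (18) yields $\kappa\,\mathbb E|\varrho|=0$. Since $\varrho$ is a nonzero affine function, $\kappa=0$. Therefore $A=0$.

It follows that $\chi(\omega)$ is orthogonal to $\mathcal N+\operatorname{range}R=\mathbb R_0^K$. All the $\chi_j$ therefore coincide. Their common value vanishes at every $z_j$, so it is zero by Lemma 2(iii). Thus all $\gamma_j$ vanish, which proves surjectivity. ∎

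## Appendix E: Proof of Proposition 2

We choose $r$ small, then $\varepsilon\le r$ small, then $k$ large, and finally $h$ small. Implied constants depend only on $\Omega$, $B$, the reference pair, and the objects fixed in Lemmas 2 and 3. In particular, they do not depend on $r,\varepsilon,k,h$, or $q$.

*1) Choice of $\xi(\rho)$.* Define

$$H^\xi(\omega)=\big((\pi_j^\circ(\omega)+\delta_j^\xi(\omega))(\omega-z_j)\big)_j=H(\omega)+T(\omega)\xi.$$

The matrix function $T$ is bounded, and $\int T\psi^\circ=I$ by (10). Let $\mathcal O$ consist of the $\psi\in\mathcal F$ whose integrals against $H$, $T$, and $HH^\top$ differ from those of $\psi^\circ$ by less than $r$.

For $\psi\in\mathcal O$ and $\rho\in\mathcal R(\psi)$, we have $|\int\rho-1|\le r$ and

$$\int H\rho=O(r),\qquad \int T\rho=I+O(r),\qquad \int HH^\top\rho=\Sigma+O(r).$$

For small $r$, set

$$\xi=\xi(\rho)=-\Big(\int T\rho\Big)^{-1}\int H\rho.$$

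This map is weakly continuous, and it satisfies $\xi=O(r)$ and $\int H^\xi\rho=0$. Decreasing $r$ ensures that $\|f^\xi\|\le m/2$.

*2) Sampling the entries.* Draw $\theta_1,\dots,\theta_k$ independently from $\rho/\int\rho$, a density bounded by $2B$. Let $\mathcal E$ be the event that the entries are at pairwise distance at least $h$ and

$$\Big|\frac1k\sum_iH^\xi(\theta_i)\Big|\le\varepsilon,\qquad \Big|\frac1k\sum_iH(\theta_i)H(\theta_i)^\top-\frac{\int HH^\top\rho}{\int\rho}\Big|\le r.$$

Fixing one entry changes these averages by $O(1/k)$. Conditional on that entry, Chebyshev's inequality bounds the probability that either inequality fails by $O(1/(k\varepsilon^2))$. A union bound shows that separation fails with conditional probability $O(k^2h^d)$. For large $k$ and then small $h$,

$$\mathbb P(\mathcal E^c\mid\theta_i=\omega)\le\varepsilon\qquad\text{for all }i,\omega,\psi,\rho. \tag{19}$$

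*3) Labels and weights.* Fix entries in $\mathcal E$. For $e=(e_1,\dots,e_k)\in\mathbb A^k$ with $\max_i\|e_i\|\le3c_J\varepsilon$, set

$$\pi_i=\pi^\circ(\theta_i)+\delta^\xi(\theta_i)-Re_i. \tag{20}$$

For small $r$, these are probability vectors with entries at least $\eta/(2K)$.

Let $\widetilde H_i=(\pi_{ij}(\theta_i-z_j))_j$. Then $\widetilde H_i=H^\xi(\theta_i)+O(\varepsilon)=H(\theta_i)+O(r)$, so

$$\frac1k\sum_i\widetilde H_i=O(\varepsilon),\qquad \frac1k\sum_i\widetilde H_iH(\theta_i)^\top=\Sigma+O(r).$$

The last matrix has a uniformly bounded inverse for small $r$. Define

$$\tau=-\Big(\sum_i\widetilde H_iH(\theta_i)^\top\Big)^{-1}\sum_i\widetilde H_i,\qquad w_i=1+H(\theta_i)^\top\tau.$$

The weights depend continuously on $e$ and satisfy $w_i=1+O(\varepsilon)\in[1/2,3/2]$. By construction,

$$\sum_iw_i\pi_{ij}(\theta_i-z_j)=0\qquad\text{for every }j. \tag{21}$$

*4) Concentration of the group means.* Under the independent labels, consider

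$$P_j=\frac1k\sum_iw_i\mathbf 1\{a_i=j\}(\theta_i-z_j),\qquad W_j=\frac1k\sum_iw_i\mathbf 1\{a_i=j\}.$$

By (21), $P_j$ has mean zero, and so $\mathbb E_a|P_j|^2=O(1/k)$. The variable $W_j$ has mean at least $\eta/(4K)$ and variance $O(1/k)$. Thus all $W_j$ exceed $\eta/(8K)$ except with probability $O(1/k)$.

A nonempty group $j$ has mean $z_j+P_j/W_j\in\Omega$. It follows that

$$\mathbb E_a\max_i|\hat z_i(a)-z_{a_i}|=O(k^{-1/2}).$$

By uniform continuity of $s^\circ$, we may take $k$ large enough that

$$\mathbb E_a\big\|s^\circ_{\hat z_i(a)}-s^\circ_{z_{a_i}}\big\|\le\varepsilon \tag{22}$$

for all $i$, all admissible $e$, and all entries in $\mathcal E$. This requirement on $k$ does not depend on $h$.

*5) Exact cancellation.* Define the functions

$$F_i(e)=\frac{1-q}{q}\big(\ell^{\mathrm{go}}_{\theta_i}-s_{\theta_i}\big)+\mathbb E_a\big[\ell^{\mathrm{stop}}_{\hat z_i(a)}-s^\circ_{z_{a_i}}\big]\in C^2(\Omega).$$

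They are continuous in $e$, and (11) and (22) give $\|F_i(e)\|\le3\varepsilon$. By (1), the map $e\mapsto(J_{\theta_i}F_i(e))_i$ sends the compact convex set of admissible $e$ into itself. Brouwer's theorem gives a point with $e_i=J_{\theta_i}F_i(e)$ for all $i$.

By (9), (10), and (20),

$$\mathbb E_a\,s^\circ_{z_{a_i}}=Q_{\theta_i}+J_{\theta_i}f^\xi-e_i.$$

At the fixed point, (7) therefore becomes

$$L_i=(1-q)s_{\theta_i}+q\big(Q_{\theta_i}+J_{\theta_i}f^\xi+F_i-J_{\theta_i}F_i\big).$$

This equals $U$ at $\theta_i$. Properness, Lemma 2(ii), and (1) give

$$L_i(\omega)-U(\omega)\le\Big[-(1-q)m+q\Big(\frac m2+3\varepsilon\Big)\Big]|\omega-\theta_i|^2\le0,$$

provided that $3\varepsilon\le m/2$. The shortlist is exact.

*6) The measure.* The map in Step 5 is measurable in the entries and continuous in $e$. Its fixed points can thus be selected measurably, by Filippov's implicit function theorem [20, Ch. 18].

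Let $\Gamma$ be $\int\rho$ times the subprobability law of the selected shortlist on $\mathcal E$. Its type marginal has density

$$\sigma(\omega)=\rho(\omega)\,\frac1k\sum_i\mathbb E\big[w_i\mathbf 1_{\mathcal E}\mid\theta_i=\omega\big]=\rho(\omega)\big(1+O(\varepsilon)\big),$$

by (19) and $w_i=1+O(\varepsilon)$. Since $\varepsilon$ is chosen after $r$, we may require $|\sigma-\rho|\le r\psi$. ∎

## Appendix F: Proofs of Theorems 1 and 2

We use the Kakutani–Fan–Glicksberg theorem [20, Ch. 17]. It states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space into itself has a fixed point if it has closed graph and nonempty convex values.

### Proof of Theorem 1

*1) Uniform parameters.* Take $m$ and $c$ from Proposition 1. Let $\mathcal S$ be the set of $m$-proper scores that are bounded by $c$ and $c$-Lipschitz in $z$. It is compact by the Arzelà–Ascoli theorem.

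Apply Proposition 2 at every $(s^\circ,\psi^\circ)\in\mathcal S\times\mathcal F$. The open sets

$$\{s:\|s-s^\circ\|<\varepsilon/2\}\times\mathcal O$$

cover this compact space. Fix a finite subcover, which depends only on $\Omega$ and $B$. Assign Consumer $n$ to a member containing $(s_n^*,\psi_n)$, and use the corresponding parameters and shortlist space $\mathbb L_n$.

Set $q=G/N$. The right side of (5) is then $2cq/G$. Also, the functions in (12) satisfy $\sup|U-V|=O(q)$ uniformly. By (5) and (6), we can choose $G$, and then $N_0\ge2G^2$, depending only on $\Omega$ and $B$, so that (8) and (11) hold whenever $N\ge N_0$. They hold for every consumer, every profile of laws $\nu_j$, and every $\rho\in\mathcal R(\psi_n)$.

*2) The joint fixed point.* Define

$$\mathcal K_n=\mathcal R(\psi_n)\times\big\{\Gamma\ge0\text{ on }\mathbb L_n:\ \tfrac12\le\mathsf m(\Gamma)(\Omega)\le\tfrac32\big\}.$$

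Give the first factor the weak $L^2$ topology and the second the topology of weak convergence of measures. The measures have mass at most $3$. Hence $\mathcal K=\prod_n\mathcal K_n$ is nonempty, compact, convex, and metrizable.

Given $(\boldsymbol\rho,\boldsymbol\Gamma)\in\mathcal K$, define

$$\nu_n(E)=\frac1{\mathsf m(\Gamma_n)(\Omega)}\int\frac1k\sum_iw_i\,\mathbb P_a\big(\hat z_i(a)\in E\big)\,\Gamma_n(dg). \tag{23}$$

These laws determine $p$, $\ell_n^b$, and $s_n$. Together with $\rho_n$, they determine $U_n$ through (12). All these objects are continuous on $\mathcal K$.

Associate with $(\boldsymbol\rho,\boldsymbol\Gamma)$ the set of $(\boldsymbol\rho',\boldsymbol\Gamma')\in\mathcal K$ such that, for every $n$, the measure $\Gamma_n'$ is carried by shortlists exact for $U_n$ and

$$\mathsf m(\Gamma_n')=(\psi_n+\rho_n-\rho_n')\,d\omega. \tag{24}$$

This set is convex. To see that it is nonempty, take $\Gamma_n'$ and $\sigma_n$ from Proposition 2 and put $\rho_n'=\psi_n+\rho_n-\sigma_n$. Then $\rho_n'\in\mathcal R(\psi_n)$ and $|\int\sigma_n-1|\le2r<1/2$.

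The graph is closed. Indeed, (24) is preserved under weak limits. The exactness condition says that the nonnegative function

$$\sum_i\Big[\max_\Omega(L_i-U_n)^++|L_i(\theta_i)-U_n(\theta_i)|\Big]$$

has zero integral under $\Gamma_n'$, and this function is jointly continuous on the compact set $\mathbb L_n\times\mathcal K$.

There is therefore a fixed point. By (24), it satisfies $\mathsf m(\Gamma_n)=\psi_n\,d\omega$ for every $n$. The Aggregator posts the corresponding tariff (3).

*3) Strategies and beliefs.* Let $\mathbb G_n\subset\mathbb L_n$ be the compact set of exact shortlists at the fixed point. Give the pair $(g,i)$ the probability law $(w_i/k)\Gamma_n(dg)$. Under this law, $\theta_i$ has density $\psi_n$.

Type $\omega$ draws its first message from the conditional law of $g$ given $\theta_i=\omega$. For almost every $\omega$, this is almost surely an exact shortlist containing $\omega$. The set of types contained in some member of $\mathbb G_n$ is compact and has full measure, so it equals $\Omega$. On the exceptional null set, select such a shortlist measurably [20, Ch. 18].

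A consumer whose type is on its list names its own group and, unless stopped, its own entry. A stopped consumer sends a constant third message. After a deviation of its own, a consumer chooses optimally among the finitely many remaining options by backward induction. All players choose their numbers independently and uniformly.

The Aggregator interprets unexpected messages as follows:

- a first message outside $\mathbb G_n$ is read as a fixed member of $\mathbb G_n$;
- an invalid or empty group is read as the group containing entry 1;
- an invalid third message is read as the first entry of the named group.

It ignores the third message of a stopped consumer. Its belief about each consumer is proportional to $w_i$ on the entries not yet excluded, independently across consumers. It dispatches according to (2). Each consumer's beliefs about the other conversations remain those given by their equilibrium laws.

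*4) Verification.* The joint law of $(g,i)$ and the independence of the lotteries show that these beliefs obey Bayes' rule. The dispatch is optimal by (2).

The other players' behavior depends on the numbers only through their sums. No player can change the conditional distribution of such a sum. Uniform numbers are therefore optimal at every history.

In scenario $b$, the other consumers' posterior means are independent. They have law (23) if stopped and density $\psi_j$ otherwise. Consumer $n$'s payoffs are thus exactly those in (3).

Every first message is interpreted as an exact shortlist. By Lemma 1, no strategy gives type $\omega$ more than $U_n(\omega)$. The prescribed strategy attains this value, and its later choices are optimal. We have constructed a PBE.

*5) Conclusions.* Scenario $0$ is independent of the types and has probability $1-G^2/N$. In that scenario all types are revealed, which proves (i). Statement (iii) follows from the finite subcover, and $|p-p^*|\le cG/N$ by Proposition 1.

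Let $\boldsymbol Z$ be the final profile of posterior means. Optimality of $\boldsymbol x^*(\boldsymbol Z)$ at $\boldsymbol Z$ gives

$$u_{\mathrm R}^{\mathrm{FC}}-u_{\mathrm R}(\boldsymbol\omega,\boldsymbol x^*(\boldsymbol Z))\le\sum_n(\omega_n-Z_n)^\top\big[v_n(x_n^*(\boldsymbol\omega))-v_n(x_n^*(\boldsymbol Z))\big].$$

Only stopped consumers contribute, and each contributes at most $2B\operatorname{diam}\Omega$. Their expected number is $Nq=G$. This proves (ii).

Finally, $\nu_n$ has the same mean as $\psi_n$, by iterated expectations. If $\lambda$ is affine, then $\mathbb E\lambda(\boldsymbol Z^b)=p^*$ for every $b$, and so $p=p^*$. ∎

### Proof of Theorem 2

If $\beta=0$, truthful reporting is an equilibrium. Assume that $\beta\ne0$.

The Receiver chooses its posterior mean $z$. Up to a term independent of $z$, the Sender's payoff is

$$\ell_z(\omega)=s_z(\omega)+2z^\top\beta(\omega),\qquad s_z(\omega)=2z^\top\omega-|z|^2.$$

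The score $s$ is $1$-proper, and $\|\ell-s\|\le c'\|\beta\|$ for some $c'=c'(\Omega)$.

Apply Proposition 2 with $s^\circ=s$, and cover $\mathcal F$ by finitely many of the resulting neighborhoods. Use the parameters of a neighborhood that contains $\psi$. Take one block, set $\ell^{\mathrm{go}}=\ell^{\mathrm{stop}}=\ell$, and let $q=c'\|\beta\|/\varepsilon$.

For $\|\beta\|$ below a threshold depending only on $\Omega$ and $B$, we have $q\le1/2$, and (8) and (11) hold. Steps 2–4 above now apply, with payoff families that do not depend on $\Gamma$. The state is revealed with probability $1-q$. ∎

## Appendix G: Proof of Theorem 3

Put $\theta_n=\omega_n-6$, which is uniform on $[-1,1]$. Let $z_n$ be its conditional mean given the Aggregator's final information. Bars denote averages over consumers. The dispatch is $x_n=3+y_n$, where $y_n=z_n-\bar z/2$.

Up to a function of its own type, Consumer $n$'s payoff is $(\theta_n+\beta_n)y_n-y_n^2/2$, where $\beta_n=3-p_n$. Let $U_n(\theta)$ be the interim expectation of this payoff, and let $\mu_n(\theta)$ be that of $y_n$.

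*1) The envelope inequality.* Types are independent, and any type can imitate another. Hence

$$U_n(\theta')\ge U_n(\theta)+(\theta'-\theta)\mu_n(\theta).$$

Thus $\mu_n$ is nondecreasing, and $U_n$ is Lipschitz with derivative $\mu_n$ almost everywhere. Also $\mathbb E\mu_n=\mathbb Ey_n=0$, so $\mu_n(-1)\le0\le\mu_n(1)$.

Let $t_n$ be the point of $[-1,1]$ nearest to $-\beta_n$. Then

$$U_n(t_n)\le(t_n+\beta_n)\mu_n(t_n)\le0.$$

Set $h_n=\operatorname{sgn}(\theta_n-t_n)+t_n$. Integrating $U_n'=\mu_n$ from $t_n$ and using $\mathbb Ey_n=0$ gives

$$\mathbb EU_n=U_n(t_n)+\mathbb E[(h_n-\theta_n)y_n].$$

Since $\mathbb EU_n=\mathbb E[\theta_ny_n-y_n^2/2]$, we obtain

$$\sum_n\mathbb E\big[2\theta_ny_n-\tfrac12y_n^2\big]\le\sum_n\mathbb E[h_ny_n]. \tag{25}$$

*2) The left side.* Let $\mathcal D=\sum_n\mathbb E(\theta_n-z_n)^2$. The properties of conditional expectation give

$$S:=\sum_n\mathbb Ez_n^2=\frac N3-\mathcal D,\qquad T:=N\,\mathbb E\bar z^2\le\frac13.$$

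They also give $\sum_n\mathbb E[\theta_ny_n]=S-T/2$, while $\sum_n\mathbb Ey_n^2=S-3T/4$. The left side of (25) is therefore

$$\frac32S-\frac58T\ge\frac N2-\frac32\mathcal D-\frac5{24}.$$

*3) The right side.* The $h_n$ are independent and centered, with variance at most one. By Jensen's inequality,

$$\mathbb E[\operatorname{sgn}(\theta_n-t_n)(z_n-t_n)]\le\mathbb E|z_n-t_n|\le\mathbb E|\theta_n-t_n|.$$

Consequently $\mathbb E[h_nz_n]\le\mathbb E[h_n\theta_n]=(1-t_n^2)/2$. Write $\bar z=\bar\theta-(\bar\theta-\bar z)$ and note that $\mathbb E(\bar\theta-\bar z)^2\le\mathcal D/N$. The Cauchy–Schwarz inequality gives

$$\sum_n\mathbb E[h_ny_n]\le\Big(1-\frac1{2N}\Big)\sum_n\frac{1-t_n^2}{2}+\frac12\sqrt{\mathcal D}\le\frac N2-\frac14+\frac12\sqrt{\mathcal D}.$$

*4) The bounds.* Inequality (25) now yields $\frac32\mathcal D+\frac12\sqrt{\mathcal D}\ge\frac1{24}$. Hence

$$\mathcal D\ge\frac{(\sqrt2-1)^2}{36}>\frac1{250}.$$

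The map $\boldsymbol z\mapsto\boldsymbol y$ has matrix $P=I-\frac1{2N}\mathbf 1\mathbf 1^\top\succeq\frac12I$. It is injective, so the dispatch is first best if and only if $\boldsymbol z=\boldsymbol\theta$. Since $|\theta_n-z_n|\le2$,

$$\mathbb P(\boldsymbol z\ne\boldsymbol\theta)\ge\frac{\mathcal D}{4N}>\frac1{1000N}.$$

The Hessian of welfare in the dispatch is $-P^{-1}$. The expected welfare loss is therefore

$$\tfrac12\,\mathbb E\big[(\boldsymbol\theta-\boldsymbol z)^\top P(\boldsymbol\theta-\boldsymbol z)\big]\ge\frac{\mathcal D}4>\frac1{1000}.$$

*5) One round.* With simultaneous direct reports, the posterior means are independent. As in [1, Thm. 1], the payoff of type $\theta$ from inducing $z$ is then

$$-\tfrac12\Big(\theta+\beta_n-\Big(1-\frac1{2N}\Big)z\Big)^2,$$

up to a term independent of $z$.

Let $E$ be the set of types $\theta$ for which inducing $z=\theta$ is feasible and optimal. If $\theta\in E$ is a limit point of $E$ from both sides, the derivative in $z$ must vanish at $z=\theta$. This forces $\theta=-2N\beta_n$.

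A subset of $\mathbb R$ has only countably many points that are isolated on at least one side. Thus $E$ is countable, and $z_n=\theta_n$ has probability zero. ∎
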